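# Divide and conquer clustering of large networks attains the optimal error exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithms PACE and GALE of Mukherjee, Sarkar and Bickel cluster an $n$-node network by running a base algorithm on $T$ random $m$-node subgraphs and stitching the results. The known guarantees say that the stitched clustering is about as accurate as a single run. We prove that it is far more accurate. Under a stochastic blockmodel, suppose that an arbitrary base algorithm misclusters on average a proportion $\varepsilon=o(1)$ of a subgraph, with $m=o(n)$ and $T\gg n^2/m^2$. Then, under a mild lower bound on the edge variances, the expected misclustering rate of PACE is at most
$$\varepsilon^{(1-o(1))n/m}+e^{-(1-o(1))Tm/n}.$$
Both exponents are optimal, including their constants. We prove similar bounds for base algorithms that fail with any fixed probability below $1/2$, and for GALE. As a consequence, PACE attains the minimax rate and the exact recovery threshold of the whole network from subgraphs whose average degree diverges arbitrarily slowly.

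## 1. Glossary of notation

| Symbol | Meaning | Section |
|---|---|---|
| $A$, $A_S$ | adjacency matrix, and its restriction to a node set $S$ | 2, 3 |
| $\sigma$, $C$ | true labelling, and the matrix $C_{ij}=\mathbf 1\{\sigma(i)=\sigma(j)\}$ | 2 |
| $B$ | matrix of connection probabilities | 2 |
| $\delta_c$ | proportion of misclustered nodes | 2 |
| $m$, $T$ | size and number of subgraphs | 2 |
| $k$, $R$ | $k=n/m$ and $R=Tm/n$ | 3 |
| $\pi_0$ | lower bound on the community proportions | 3 |
| $\mathcal A$, $\mathcal E$ | base algorithm, and the set of nodes it misclusters in a run | 3 |
| $\varepsilon$, $\nu$ | error level and failure probability of $\mathcal A$ | 4 |
| $c_\nu$ | $1-2\sqrt{\nu(1-\nu)}$ | 4 |
| $M_i$ | voting margin of node $i$ | 6 |

## 2. Introduction

Community detection asks for a hidden labelling $\sigma:[n]\to[K]$ of the nodes of a network. Its standard test case is the stochastic blockmodel (SBM) of Holland et al. (1983), in which edges are independent and $\mathbb P(A_{ij}=1)=B_{\sigma(i)\sigma(j)}$. An estimate $\hat\sigma$ is judged by $\delta_c(\hat\sigma,\sigma)$, the proportion of nodes it labels wrongly after the best permutation of $[K]$.

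For methods that process the whole network, the theory is precise. Spectral clustering is consistent (Lei and Rinaldo, 2015). The minimax error is exponentially small in the average degree, with a known constant in the exponent (Zhang and Zhou, 2016), and it is attainable in polynomial time (Gao et al., 2017). Exact recovery has a sharp threshold (Abbe et al., 2016; Mossel et al., 2016).

Many accurate methods are too expensive for large networks. Mukherjee, Sarkar and Bickel (2021), henceforth MSB, proposed to run any such method on $T$ small subgraphs and to stitch the outputs by one of two rules, PACE and GALE. Suppose the method has expected error $\varepsilon$ on a random $m$-subgraph. Their main theorem on PACE (Theorem 4.1 and Corollary 4.1 of MSB) shows that its estimate $\hat C$ of the matrix $C_{ij}=\mathbf 1\{\sigma(i)=\sigma(j)\}$ satisfies
$$n^{-2}\,\mathbb E\|\hat C-C\|_F^2\le O(\varepsilon)+e^{-cTm^2/n^2}.\tag{1}$$
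Their Theorem 4.2 bounds the error of GALE by roughly the average error of the runs, provided every run has error $O(m/n)$.

Chakrabarty et al. (2025) later proposed SONNET, which uses subgraphs with a common overlap, and Yanchenko (2024) compared sampling schemes. As Bhadra et al. (2025) point out, the guarantees for divide and conquer methods have remained of the same order as the error on one subgraph. Their own method avoids this by classifying the nodes outside one subgraph with a rule derived from the blockmodel. It labels those nodes exactly, under conditions that include subgraph degrees of order at least $\log n$.

The gap left by (1) is large. If the best possible error on the whole network is $e^{-x}$, the best possible error on a subgraph is about $e^{-xm/n}$. We show that this loss belongs to the analysis and not to the algorithms.

* For the labels returned by PACE, both terms of (1) can be raised to the power $n/m$, whatever the base algorithm (Theorem 4.1).
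* The resulting exponents are optimal among all estimators that use the same subgraphs (Corollary 4.1).
* Half of the first exponent survives in every model with independent edges (Theorem 4.2).
* GALE obeys the same bound, and its alignment step needs only a small constant error in each run (Theorem 4.3).

The minimax rate itself is not new. What is new is that it survives a stitching rule which never looks at an edge and knows nothing about the model.

That voting over subsamples can shrink a failure probability exponentially goes back to the inequality of Hoeffding (1963) for U-statistics. Qian et al. (2024) used this idea for learning from i.i.d. data and obtained bounds of the form $(C_1\varepsilon)^{n/(C_2m)}$. Theorem 4.2 is a network analogue of their result. It uses the inequality of Finner (1992), in the form of the read-$k$ tail bound of Gavinsky et al. (2015).

For a majority vote, that argument loses a factor of two in the exponent, and so misses the minimax rate. To recover the factor, we separate the edges at a given node from all other edges. The other edges are sampled at rate $(m/n)^2$, so they average out much faster. The edges at the node are handled by a change of measure, in the manner of a strong converse in information theory (Wolfowitz, 1957).

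Section 3 describes the algorithms and Section 4 states the results. Section 5 discusses their scope. The proofs are in Section 6, with three auxiliary lemmas in the Appendix. Theorem numbers in cited papers refer to their arXiv versions.

## 3. The two divide and conquer algorithms

Throughout, $K\ge2$ and $\pi_0>0$ are constants. The labelling $\sigma$ is nonrandom, and every community has at least $\pi_0n$ nodes. We write $k=n/m$ and $R=Tm/n$.

A *run* draws a uniform $m$-subset $S\subset[n]$, lists it in uniformly random order, and passes $A_S$ to a base algorithm $\mathcal A$. The algorithm returns a labelling $S\to[K]$. It may be randomized and is otherwise arbitrary.

Let $\hat C^{(S)}$ be the $m\times m$ matrix indicating which pairs received the same label. Let $\mathcal E\subset S$ be the set of nodes misclustered under the best permutation of $[K]$, with ties between permutations broken in a fixed order. Both algorithms start from $T$ runs, independent given $A$, which we index by $\ell$.

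### 3.1 PACE: voting on pairs

1. Set $\tilde C_{ij}=1$ if strictly more than half of the runs containing both $i$ and $j$ give them the same label. Otherwise set $\tilde C_{ij}=0$.
2. Find $K$ centres whose $K$-means cost on the rows of $\tilde C$ is at most $\kappa$ times the minimum, where $\kappa\ge1$ is a constant.
3. Let $\hat\sigma^{\sf PACE}(i)$ be the index of a centre nearest to row $i$.

This is the estimator of MSB with their tuning parameter $\tau=1$, followed by two steps that they suggest: thresholding at $1/2$ and approximate $K$-means. We do not use their random projection.

### 3.2 GALE: voting on aligned labels

1. Join two runs if they share at least $m^2/(2n)$ nodes, and traverse a spanning tree of the resulting graph. If the graph is disconnected, output anything.
2. On first reaching a run, relabel it to agree with the run from which it was reached. To do so, form their confusion matrix on the shared nodes. Repeatedly pair the two labels of a largest remaining entry and delete its row and column.
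3. Let $\hat\sigma^{\sf GALE}(i)$ be a label that $i$ receives most often.

This is the version of GALE analysed by MSB, with $\tau=1$ and with the output rounded to a labelling.

## 4. Main results

Our model assumption is the following.

**(B)** $A$ follows an SBM with $mB_{ab}(1-B_{ab})\ge1$ for all $a,b$.

No assortativity or rank condition is imposed, and the entries of $B$ need not be comparable. Of the base algorithm we require one of two things.

**(A1)** $\mathbb E|\mathcal E|\le\varepsilon m$. In this case we put $\nu=0$.

**(A2)** $\varepsilon\ge1/m$ and $\mathbb P(|\mathcal E|>\varepsilon m)\le\nu$, for a constant $\nu\in(0,1/2)$.

Here the probability is over both the network and the run. Let $c_\nu=1-2\sqrt{\nu(1-\nu)}$, so that $c_0=1$.

### 4.1 Results on PACE

**Theorem 4.1 (Error exponent of PACE).** *Assume (B) and either (A1) or (A2). For every $\eta\in(0,1)$ there is a constant $L=L(\eta,\nu,K,\pi_0,\kappa)$ such that, if*
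$$\min\{m,\ n/m,\ 1/\varepsilon,\ Tm^2/n^2\}\ge L,$$
*then*
$$\mathbb E\big[\delta_c(\hat\sigma^{\sf PACE},\sigma)\mathbf 1_\Omega\big]\le\varepsilon^{(1-\eta)n/m}+e^{-(1-\eta)c_\nu Tm/n}.\tag{2}$$
*Under (A1), $\Omega$ is the whole sample space. Under (A2), it is an event with $\mathbb P(\Omega^c)\le e^{-n^2/(Lm^2)}\le e^{-n/m}$.*

The conditions that $\varepsilon$ be small and $Tm^2/n^2$ large are the ones under which (1) is small. The bound also holds, up to a factor 2, for the pairwise loss of the final labels, since a wrongly classified pair contains a misclustered node. Under (A2) nothing is assumed about the runs that fail. For example, the base algorithm may end in a useless local optimum 49% of the time.

To see that (2) is sharp, consider the model
$$K=2,\qquad B_{11}=B_{22}=p,\qquad B_{12}=q,\qquad p/q>1\text{ fixed},\qquad p\to0.\tag{3}$$
Put $I=-2\log\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)\sim(\sqrt p-\sqrt q)^2$. Let $\Sigma_n$ be the set of labellings in which both communities have at least $0.45n$ nodes. We use the following published results.

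**Lemma 4.1.** *Consider model (3) on $N$ nodes. Parts (a)–(c) hold uniformly over labellings with at least $0.4N$ nodes in each community.*

*(a) (Zhang and Zhou, 2016, Theorem 3.1.) If $Np\to\infty$, their penalized likelihood estimator has $\mathbb E\delta_c\le e^{-(1-o(1))NI/2}$.*

*(b) (Gao et al., 2017, Corollary 3.1.) If $Np\to\infty$, their polynomial-time algorithm has $\delta_c\le e^{-(1-o(1))NI/2}$ with probability $1-o(1)$.*

*(c) (Gao et al., 2017, Theorem 3.) There is a constant $C_0$ such that, if $Np\ge C_0$, degree-trimmed spectral clustering has $\delta_c\le C_0/(Np)$ with probability at least $1-1/N$.*

*(d) (Zhang and Zhou, 2016, Theorem 2.1.) If $Np\to\infty$, every estimator has $\sup_{\Sigma_N}\mathbb E\delta_c\ge e^{-(1+o(1))NI/2}$.*

**Corollary 4.1 (Minimax rate from random subgraphs).** *In model (3), let $mp\to\infty$, $m=o(n)$ and $Tm^2/n^2\to\infty$. Put*
$$x_n=\min\{nI/2,\ Tm/n\}.$$

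*(i) With the base algorithm of Lemma 4.1(a), PACE has $\sup_{\Sigma_n}\mathbb E\delta_c\le e^{-(1-o(1))x_n}$.*

*(ii) Every estimator based on $(S_\ell,A_{S_\ell})_{\ell\le T}$ has $\sup_{\Sigma_n}\mathbb E\delta_c\ge e^{-(1+o(1))x_n}$.*

*(iii) With the base algorithm of Lemma 4.1(b), PACE has $\delta_c\le e^{-(1-o(1))x_n}$ with probability $1-o(1)$, uniformly over $\Sigma_n$.*

Part (i) is (2) with $\varepsilon=e^{-(1-o(1))mI/2}$. Either term of $x_n$ can be much smaller than the other. So under (A1), neither factor $1-\eta$ in (2) can be replaced by $1+\eta$, for PACE or for any other stitching rule.

For a concrete case, let $p=a\log n/n$ and $q=b\log n/n$ with $\sqrt a-\sqrt b>\sqrt2$. The constant $\sqrt2$ is the threshold for exact recovery from the whole network. Take any $m$ with $n/\log n\ll m\ll n$, and $T=\lceil2(n/m)\log n\rceil$. By (iii), PACE labels every node correctly with probability tending to one. Yet when $m$ is near the lower end of this range, a typical subgraph has $m^{1-o(1)}$ isolated nodes.

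Even subgraphs of bounded average degree give an exponential rate.

**Corollary 4.2 (Spectral clustering on sparse subgraphs).** *In model (3), let $\sigma\in\Sigma_n$ and $d=np\to\infty$. There are constants $C_1,c>0$ such that PACE with the base algorithm of Lemma 4.1(c), $m=\lceil C_1n/d\rceil$ and $T\ge d^2$ has $\delta_c\le e^{-cd}$ with probability $1-o(1)$.*

For this value of $m$, the bound (1) does not tend to zero.

Our next result needs no blockmodel. It covers degree correction, edge weights, and fixed node covariates supplied to $\mathcal A$. Let $\varepsilon_i$ be the expected proportion of wrong entries in row $i$ of $\hat C^{(S)}$, given $i\in S$. The average of the $\varepsilon_i$ is the subgraph error that appears in the bound of MSB.

**Theorem 4.2 (Independent edges).** *Suppose only that the $A_{ij}$, $i<j$, are independent. For every $\eta\in(0,1/2)$ there is $L=L(\eta,K,\pi_0,\kappa)$ such that, if $\min\{m,Tm^2/n^2\}\ge L$, then*
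$$\mathbb E\,\delta_c(\hat\sigma^{\sf PACE},\sigma)\le\frac Ln\sum_{i=1}^n\min\{1,L\varepsilon_i\}^{(1/2-\eta)n/m}+e^{-\eta^2Tm/n}.$$

### 4.2 Results on GALE

GALE does not need $T\gg n^2/m^2$, but it needs the subgraphs to overlap. Let $\delta^{\sf GALE}$ be the largest value of $\delta_c(\hat\sigma^{\sf GALE},\sigma)$ over all spanning trees and traversals. Put $\nu_0=\mathbb P(|\mathcal E|>\pi_0m/96)$.

**Theorem 4.3 (Error exponent of GALE).** *Assume (B) and either (A1) or (A2). For every $\eta\in(0,1)$ there is $L=L(\eta,\nu,K,\pi_0)$ such that, if $\min\{n/m,1/\varepsilon\}\ge L$ and $m^2\ge Ln\log(nT)$, then*
$$\mathbb E\big[\delta^{\sf GALE}\mathbf 1_{\Omega\cap\Omega'}\big]\le\varepsilon^{(1-\eta)n/m}+e^{-(1-\eta)c_\nu Tm/n}.$$
*Here $\Omega$ has the properties stated in Theorem 4.1, and $\mathbb P(\Omega')\ge1-T\nu_0-1/n$.*

The theorem of MSB has an exceptional probability of the same form. There, however, a run counts as exceptional as soon as its error rate exceeds a constant multiple of $m/n$.

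**Corollary 4.3.** *In model (3), let $\sigma\in\Sigma_n$, $m=o(n)$, $m^2\gg n\log(nT)$, $Tm/n\to\infty$ and $mI\ge3\log T$. With the base algorithm of Lemma 4.1(a), we have $\delta^{\sf GALE}\le e^{-(1-o(1))x_n}$ with probability $1-o(1)$.*

## 5. Discussion

A node sees only a fraction $m/n$ of its edges in one run, but different runs show it different edges. Theorem 4.1 says that a plain vote collects the contributions of all $n/m$ fractions with no loss in the exponent. To first order, the subgraph size can therefore be chosen on computational grounds, as long as the base algorithm works at that size.

The bound (1) of MSB holds without any model. Some assumption is needed to improve on it, because voting cannot help when the network is nonrandom and every run errs on the same nodes.

Our results concern uniformly sampled subgraphs and a fixed number of communities. We have not treated neighbourhood sampling. We have also made no attempt to optimize $L$, so the theorems describe rates and do not prescribe tuning for networks of moderate size.

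## 6. Proofs

A quantity is called *large* if it exceeds a constant depending only on $K,\pi_0,\kappa,\nu$ and the parameters fixed in the statement being proved. We write $\rho=(m-1)/(n-1)\le1/k$, and $\mathrm{kl}(t,u)$ for the Kullback–Leibler divergence between Bernoulli laws with means $t$ and $u$. Chernoff bounds apply to hypergeometric variables by Hoeffding (1963).

### 6.1 Results on PACE

The proof of Theorem 4.1 has three parts. Proposition 6.1 shows that a rare event is very unlikely to occur in a constant fraction of the subgraphs through a given node. Proposition 6.2 deduces that almost every node wins its vote by a clear margin. Proposition 6.3 converts margins into correct labels.

A *rooted statistic of order $m$* assigns a number $h(i,S)\in[0,1]$ to each $m$-set $S$ and each $i\in S$. This number may depend only on the isomorphism class of the graph $A_S$ with its true labels and with root $i$. Write $h_i$ for the average of $h(i,S)$ over all $m$-sets containing $i$. The *mean* of $h$ is
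$$\frac1n\sum_{i}\mathbb Eh_i=\mathbb E\Big[\frac1m\sum_{i\in S}h(i,S)\Big],$$
where $S$ is a uniform $m$-set. Because a run orders its nodes at random, quantities such as $\mathbb P(i\in\mathcal E\mid A,S)$ are rooted statistics.

**Proposition 6.1 (Amplification).** *Assume (B) and fix $\eta,t\in(0,1)$. If $m$, $k$ and $1/\varepsilon$ are large, then every rooted statistic of order $m$ and mean at most $\varepsilon$ satisfies*
$$\mathbb P(h_i>t)\le\varepsilon^{(1-\eta)k}\qquad\text{for all }i.$$

*Proof.* It suffices to prove the bound $\varepsilon^{(1-5\eta)k}$ for $\eta<1/5$. Fix $i$ and put $y=\log(1/\varepsilon)$. By symmetry $\mathbb Eh_j$ depends only on $\sigma(j)$, so $\mathbb Eh_i\le\varepsilon/\pi_0$.

Let $W$ be row $i$ of $A$. Divide the nodes $j\ne i$ into cells $(a,e)\in[K]\times\{0,1\}$ according to $\sigma(j)=a$ and $A_{ij}=e$. Let $D_{ae}$ be the size of cell $(a,e)$. The number $N_a=D_{a0}+D_{a1}$ is nonrandom. Put
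$$p_{a1}=B_{\sigma(i)a},\qquad p_{a0}=1-p_{a1},\qquad\mu_{ae}=N_ap_{ae},\qquad r_{ae}=D_{ae}/\mu_{ae}.$$
By (B) we have $p_{ae}\ge1/m$. Since $N_a\ge\pi_0n-1$, for large $m$ this gives
$$\rho\mu_{ae}\ge\pi_0/2.\tag{4}$$

Let $S$ be a uniform $m$-set containing $i$, and let $X=(X_{ae})$ count its nodes in each cell. Write $P$ for the law of $X$, and $Q$ for its conditional law given $W$.

Given $W$ and $S$, the edges inside $S\setminus\{i\}$ are independent, with laws determined by the labels. By invariance of $h$, there is therefore a nonrandom function $\phi$ with $\mathbb E[h(i,S)\mid W,S]=\phi(X)$. Let $\mathcal B=\{x:\phi(x)>\varepsilon^\eta\}$. Markov's inequality gives
$$P(\mathcal B)\le\varepsilon^{1-\eta}/\pi_0.\tag{5}$$
We have $h_i\le Q(\mathcal B)+U$, where $U$ is the average over $S\ni i$ of $h(i,S)\mathbf 1\{X\notin\mathcal B\}$.

**(i) Edges away from the root.** Condition on $W$. Each term of $U$ has conditional mean at most $\varepsilon^\eta$. Each pair of nodes other than $i$ lies in a fraction $\frac{(m-1)(m-2)}{(n-1)(n-2)}\le k^{-2}$ of the sets $S\ni i$. By Lemma A.1, for large $k$ and $1/\varepsilon$,
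$$\mathbb P(U\ge t/2)\le(2\varepsilon^{\eta t/2})^{k^2}\le\varepsilon^k.\tag{6}$$

**(ii) Change of measure at the root.** The vector of counts $m_a=X_{a0}+X_{a1}$ has the same law under $P$ and $Q$, with $\mathbb Em_a=\rho N_a$. Given this vector, the $X_{a1}$ are independent under both laws. Under $P$, the variable $X_{a1}$ is Binomial$(m_a,p_{a1})$. Under $Q$, it counts the marked items in $m_a$ draws without replacement from $N_a$ items, of which $D_{a1}$ are marked.

Define $\tilde Q$ by making these draws with replacement. For an urn with two colours, this changes the law of the draws by at most $4m_a/N_a$ in total variation (Diaconis and Freedman, 1980). Hence $Q$ and $\tilde Q$ differ by at most $4K\rho$ on every event. Comparing binomial probabilities, with $0\log0=0$, we find
$$\tilde Q(x)=P(x)e^{\Lambda(x)},\qquad\Lambda(x)=\sum_{a,e}x_{ae}\log r_{ae}.$$
Split $\mathcal B$ according to whether $\Lambda>(1-2\eta)y$. Then (5) yields
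$$Q(\mathcal B)\le Q\big(\Lambda>(1-2\eta)y\big)+\varepsilon^\eta/\pi_0+4K\rho.\tag{7}$$

Let $\psi(r)=r\log r-r+1\ge0$. Since $\sum D_{ae}=\sum\mu_{ae}$, we may define
$$H=\sum_{a,e}D_{ae}\log r_{ae}=\sum_{a,e}\mu_{ae}\psi(r_{ae}).$$
Under $Q$, the variable $\Lambda$ is a sum of $m-1$ draws without replacement from a population with $D_{ae}$ copies of $\log r_{ae}$. Its mean is $\rho H$, and its variance is at most $\rho\sum\mu_{ae}r_{ae}\log^2r_{ae}$.

Suppose that $\rho H\le(1-3\eta)y$. Then (4) gives $\psi(r_{ae})\le2y/\pi_0$. As $\psi(r)\ge r$ for $r\ge e^2$, it follows that $r_{ae}\le2y/\pi_0$ when $y$ is large. By Lemma A.2, the variance of $\Lambda$ is then at most $(2+\log(2y/\pi_0))y$. Chebyshev's inequality and (7) give
$$Q(\mathcal B)\le\frac{2+\log(2y/\pi_0)}{\eta^2y}+\frac{\varepsilon^\eta}{\pi_0}+\frac{4K}{k}\le\frac t2$$
for large $y$ and $k$. Therefore
$$\mathbb P\big(Q(\mathcal B)>t/2\big)\le\mathbb P\big(H>(1-3\eta)yk\big).\tag{8}$$

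**(iii) The tail of $H$.** We have $H=\sum_aH_a$, where the variables $H_a=N_a\,\mathrm{kl}(D_{a1}/N_a,p_{a1})$ are independent. The two binomial Chernoff bounds give $\mathbb P(H_a\ge z)\le2e^{-z}$ for $z>0$. Integrating, we get $\mathbb Ee^{(1-\eta)H_a}\le2/\eta$. By Markov's inequality, the right side of (8) is at most $(2/\eta)^K\varepsilon^{(1-4\eta)k}$. Adding (6) gives $\mathbb P(h_i>t)\le\varepsilon^{(1-5\eta)k}$ for large $k$ and $1/\varepsilon$. ∎

**Remark 6.1.** The proposition is false without a condition like (B). Take two equal communities with $B_{12}=\varepsilon/m$. Let $h(i,S)$ indicate that $i$ has a neighbour in $S$ from the other community, so that the mean of $h$ is at most $\varepsilon$. For large $m$, a node with at least $0.7k$ such neighbours in the whole network has $h_i\ge1-(1-\rho)^{0.7k}>1/2$. This happens with probability $\varepsilon^{(0.7+o(1))k}$.

To handle (A2), we need to know that failed runs do not concentrate around particular nodes. Failure is not a rare event, so Proposition 6.1 does not apply to it directly. We apply it instead to the event that the root has a large influence on failure.

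**Lemma 6.1.** *Assume (B) and fix $\eta,t\in(0,1)$. Let $F(S)\in[0,1]$ depend only on the isomorphism class of $A_S$ with its true labels. Let $\bar F$ be its average over all $m$-sets, and $F_i$ its average over those containing $i$. If $m$ and $k$ are large, then*
$$\mathbb P(F_i>\bar F+t)\le m^{-(1-\eta)k}.$$

*Proof.* It suffices to prove the bound $m^{-(1-3\eta)k}$ for $\eta<1/3$. Let $m'=\lceil(1+\eta)m\rceil$ and $\theta=m/m'$, so that $\theta\ge1/2$ and $1-\theta\ge\eta/2$. Fix $A$ and an $m'$-set $S'$, and let $S$ be a uniform $m$-subset of $S'$. For $j\in S'$ put
$$\Delta(j,S')=\mathbb E_S[F(S)\mid j\in S]-\mathbb E_S[F(S)\mid j\notin S].$$
Then $v_j:=\mathrm{Cov}(F(S),\mathbf 1\{j\in S\})=\theta(1-\theta)\Delta(j,S')$.

The covariance matrix of the indicators $\mathbf 1\{j\in S\}$ has operator norm $\theta(1-\theta)m'/(m'-1)\le2\theta(1-\theta)$. Also $\mathrm{Var}\,F(S)\le1/4$. By Cauchy–Schwarz,
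$$\|v\|^2=\mathrm{Cov}\Big(F(S),\sum_jv_j\mathbf 1\{j\in S\}\Big)\le\tfrac12\sqrt{2\theta(1-\theta)}\,\|v\|.$$
Hence $\sum_j\Delta(j,S')^2\le1/(2\theta(1-\theta))\le2/\eta$. It follows that $h(j,S')=\mathbf 1\{\Delta(j,S')>t/2\}$ is a rooted statistic of order $m'$ with mean at most $8/(\eta t^2m)$.

Let $F_{-i}$ be the average of $F$ over $m$-sets not containing $i$. The average of $\Delta(i,S')$ over $S'\ni i$ equals $F_i-F_{-i}$, and $\Delta\le t/2+h$. Thus
$$F_i-\bar F=(1-m/n)(F_i-F_{-i})\le t/2+h_i.$$
Condition (B) also holds with $m'$ in place of $m$. So Proposition 6.1 gives
$$\mathbb P(h_i>t/2)\le\Big(\frac8{\eta t^2m}\Big)^{(1-\eta)n/m'}.$$
Since $(1-\eta)/(1+\eta)>1-2\eta$, this is at most $m^{-(1-3\eta)k}$ for large $m$. ∎

We turn to the votes. Suppose that each run $\ell$ assigns a sign $s_{\ell i}\in\{\pm1\}$ to every $i\in S_\ell$, by a common rule depending only on that run and on $\sigma$. Put $s_{\ell i}=0$ for $i\notin S_\ell$, and define
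$$M_i=\sum_{\ell=1}^Ts_{\ell i},\qquad g_i=\mathbb P(s_{1i}=-1\mid A,\ i\in S_1).$$
For $u\in(0,1/2)$ let $\lambda_u=\frac12\log\frac{1-u}u$. On the event $\{g_i\le u\}$,
$$\mathbb E[e^{-\lambda_us_{1i}}\mid A]\le1-\frac1k+\frac{(1-u)e^{-\lambda_u}+ue^{\lambda_u}}k=1-\frac{c_u}k.$$
The runs are independent given $A$. So for every $\beta>0$, Markov's inequality gives
$$\mathbb P(M_i\le\beta R,\ g_i\le u)\le e^{-(c_u-\lambda_u\beta)R}.\tag{9}$$

**Proposition 6.2 (Margins).** *Assume (B) and either (A1) or (A2), and fix $\eta\in(0,1)$. There is $\beta=\beta(\eta,\nu)\in(0,1)$ with the following property. Fix $\gamma\in(0,1)$, and for $i\in S_\ell$ let $s_{\ell i}=1$ exactly when $i\notin\mathcal E_\ell$ and $|\mathcal E_\ell|\le\gamma m$. If $m$, $k$ and $1/\varepsilon$ are large, then for all $i$,*
$$\mathbb P(\{M_i\le\beta R\}\cap\Omega)\le\varepsilon^{(1-\eta)k}+e^{-(1-\eta)c_\nu R},$$
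*where $\Omega$ does not depend on $i$ and has the properties stated in Theorem 4.1.*

*Proof.* Choose $t>0$ so small that $u=\nu+3t<1/2$ and $c_u>(1-\eta)c_\nu$. Then choose $\beta\in(0,1)$ with $c_u-\lambda_u\beta\ge(1-\eta)c_\nu$. By (9), it remains to show that $\mathbb P(\{g_i>u\}\cap\Omega)\le\varepsilon^{(1-\eta)k}$.

Under (A1), we have $g_i=h_i$ for the rooted statistic
$$h(i,S)=\mathbb P(i\in\mathcal E\text{ or }|\mathcal E|>\gamma m\mid A,S).$$
Its mean is at most $\varepsilon+\varepsilon/\gamma\le2\varepsilon/\gamma$. Proposition 6.1 gives $\mathbb P(g_i>u)\le(2\varepsilon/\gamma)^{(1-\eta/2)k}$, which is at most $\varepsilon^{(1-\eta)k}$ for large $1/\varepsilon$.

Under (A2), put
$$h(i,S)=\mathbb P(i\in\mathcal E,\ |\mathcal E|\le\varepsilon m\mid A,S),\qquad F(S)=\mathbb P(|\mathcal E|>\varepsilon m\mid A,S).$$
The mean of $h$ is at most $\varepsilon$, and $\mathbb E\bar F\le\nu$. We may assume $\varepsilon\le\gamma$, so that $g_i\le h_i+F_i$.

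Let $\Omega=\{\bar F\le\nu+t\}$. Each pair of nodes lies in a fraction at most $k^{-2}$ of all $m$-sets, so Lemma A.1 gives $\mathbb P(\Omega^c)\le e^{-2t^2k^2}$. On $\Omega$, the inequality $g_i>u$ forces $h_i>t$ or $F_i>\bar F+t$. By Proposition 6.1, Lemma 6.1 and $\varepsilon\ge1/m$, these two events have total probability at most $2\varepsilon^{(1-\eta/2)k}\le\varepsilon^{(1-\eta)k}$. ∎

The last ingredient uses no model for $A$.

**Proposition 6.3 (From margins to labels).** *Fix $\beta\in(0,1)$, and put $\zeta=\pi_0^2/(128\kappa)$ and $\gamma=\zeta\beta/17$. Suppose that $s_{\ell i}=1$ only if row $i$ of $\hat C^{(S_\ell)}$ has at most $\gamma m$ wrong entries. If $m$ and $Tm^2/n^2$ are large, then for every event $\Omega$,*
$$\mathbb E\big[\delta_c(\hat\sigma^{\sf PACE},\sigma)\mathbf 1_\Omega\big]\le\frac1\zeta\Big(\frac1n\sum_i\mathbb P(\{M_i\le\beta R\}\cap\Omega)+2e^{-2R}\Big).$$

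*Proof.* Fix $i$ and let $J=\{\ell:i\in S_\ell\}$. For $s\in\{\pm1\}^J$ define
$$\xi_j(s)=\sum_{\ell\in J}s_\ell\big(\mathbf 1\{j\in S_\ell\}-\rho\big),\qquad\Phi(s)=\sum_{j\ne i}|\xi_j(s)|.$$
Call $i$ *regular* if $|J|\le4R$ and $\Phi(s)\le\gamma R(m-1)$ for every $s$.

**(i) A node is irregular with probability at most $2e^{-2R}$.** The variable $|J|$ is binomial with mean $R$, so $\mathbb P(|J|>4R)\le(e^3/4^4)^R\le e^{-2R}$.

Condition on $J$ with $|J|\le4R$, and fix $s$. The sets $S_\ell\setminus\{i\}$, $\ell\in J$, are independent uniform $(m-1)$-subsets of $[n]\setminus\{i\}$. Each $\xi_j(s)$ has mean zero and variance at most $4R\rho$. Since $R\rho\ge Tm^2/(2n^2)$ is large,
$$\mathbb E\Phi(s)\le2(n-1)\sqrt{R\rho}=\frac{2R(m-1)}{\sqrt{R\rho}}\le\frac{\gamma R(m-1)}2.$$

Reveal the elements of these sets one at a time, in at most $4R(m-1)$ steps. The continuations after two possible values of a draw can be coupled by transposing those values. The resulting sets differ by at most one exchange of elements, which changes $\Phi(s)$ by at most 2. Hence the Doob martingale of $\Phi(s)$ has increments bounded by 2, and Azuma's inequality gives
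$$\mathbb P\big(\Phi(s)>\gamma R(m-1)\big)\le e^{-\gamma^2R(m-1)/128}.$$
For large $m$, the sum of this bound over the at most $2^{4R}$ sign vectors is at most $e^{-2R}$.

**(ii) If $i$ is regular and $M_i>\beta R$, then row $i$ of $\tilde C$ has at most $\zeta n$ wrong entries.** Take $s=(s_{\ell i})_{\ell\in J}$. For $j\ne i$, let $e_j$ count the runs with $s_{\ell i}=1$ that contain $j$ and are wrong about the pair $(i,j)$. Then $\sum_je_j\le4\gamma mR$.

Among the runs containing $i$ and $j$, the number that are right about the pair, minus the number that are wrong, is at least
$$\sum_{\ell\in J}s_{\ell i}\mathbf 1\{j\in S_\ell\}-2e_j=\rho M_i+\xi_j(s)-2e_j.$$
So $\tilde C_{ij}\ne C_{ij}$ requires $|\xi_j(s)|+2e_j>\rho\beta R$. The number of such $j$ is at most
$$\frac{\gamma R(m-1)+8\gamma mR}{\rho\beta R}\le\frac{17\gamma n}\beta=\zeta n.$$
The diagonal entry is correct because $J$ is nonempty.

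Let $\mathcal X$ be the set of nodes that are irregular or have $M_i\le\beta R$. By (ii) and Lemma A.3, $\delta_c(\hat\sigma^{\sf PACE},\sigma)\le|\mathcal X|/(\zeta n)$. Multiply by $\mathbf 1_\Omega$, take expectations and use (i). ∎

*Proof of Theorem 4.1.* Take $\beta$ from Proposition 6.2, with $\eta/2$ in place of $\eta$. Then take $\gamma$ from Proposition 6.3. If $i\in S_\ell\setminus\mathcal E_\ell$, every wrong entry in row $i$ of $\hat C^{(S_\ell)}$ lies in a column of $\mathcal E_\ell$. So the signs of Proposition 6.2 satisfy the hypothesis of Proposition 6.3. The left side of (2) is therefore at most
$$\zeta^{-1}\big(\varepsilon^{(1-\eta/2)k}+e^{-(1-\eta/2)c_\nu R}+2e^{-2R}\big).$$
Since $k$, $1/\varepsilon$ and $R\ge Tm^2/n^2$ are large, this is at most the right side of (2). ∎

*Proof of Corollary 4.1.* Condition (B) holds for large $n$. For $\sigma\in\Sigma_n$, a uniform $m$-set contains at least $0.4m$ nodes of each community, except with probability $2e^{-m/200}$. Because $I\to0$, this probability is eventually below $e^{-mI/2}$.

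(i) By Lemma 4.1(a), (A1) holds with $\varepsilon=e^{-(1-o(1))mI/2}$. Apply Theorem 4.1 with $\eta\to0$ slowly enough.

(ii) If $R\ge nI/2$, use Lemma 4.1(d). Otherwise $R=o(n)$. Give the labels an i.i.d. uniform prior, which puts mass at most $2e^{-n/200}$ outside $\Sigma_n$. Given that no subgraph contains $i$, the label $\sigma(i)$ is independent of the data and of the other labels. So for each $j\ne i$, the estimator is wrong about whether $\sigma(i)=\sigma(j)$ with probability at least $\frac12(1-m/n)^T$. The proportion of such wrong pairs is at most $2\delta_c$. Hence
$$\sup_{\Sigma_n}\mathbb E\delta_c\ge\tfrac14(1-m/n)^T-2e^{-n/200}=e^{-(1+o(1))R}.$$

(iii) By Lemma 4.1(b), for every fixed $\nu\in(0,1/2)$ condition (A2) eventually holds with $\varepsilon=\max\{1/m,e^{-(1-o(1))mI/2}\}$. Apply Theorem 4.1 with $\eta,\nu\to0$ slowly enough. By Markov's inequality, with probability $1-o(1)$,
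$$\delta_c\le\exp\big(-(1-o(1))\min\{x_n,\ k\log m\}\big).$$
Now $\log n=\log k+\log m=o(k\log m)$. So if the minimum is $k\log m$, the bound is below $1/n$ and $\delta_c=0$. The claim follows in both cases. ∎

*Proof of Corollary 4.2.* Take $L\ge e$ from Theorem 4.1 with $\eta=1/2$, $\nu=1/4$ and $\pi_0=0.45$. Choose $C_1\ge L\max\{1,C_0\}$ large enough for (B) to hold. As $p\to0$, we have $m\to\infty$. By Lemma 4.1(c) and the first paragraph of the preceding proof, (A2) eventually holds with $\varepsilon=1/L$. Moreover $k\sim d/C_1\to\infty$, $Tm^2/n^2\ge C_1^2\ge L$ and $R\ge C_1d$. The right side of (2) is thus at most $e^{-2cd}$ for some $c>0$, and Markov's inequality completes the proof. ∎

*Proof of Theorem 4.2.* Let $u=1/2-\eta$, so that $c_u=1-\sqrt{1-4\eta^2}\ge2\eta^2$. Choose $\beta\in(0,1)$ with $c_u-\lambda_u\beta\ge3\eta^2/2$, and take $\zeta,\gamma$ from Proposition 6.3. For $i\in S_\ell$, let $s_{\ell i}=1$ exactly when row $i$ of $\hat C^{(S_\ell)}$ has at most $\gamma m$ wrong entries.

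Markov's inequality gives $\mathbb Eg_i\le\varepsilon_i/\gamma$. Also, $g_i$ is an average over $S\ni i$ of functions of $A_S$, and each pair of nodes lies in a fraction at most $1/k$ of these sets. Take $L\ge2^{1/u}/\gamma$. If $L\varepsilon_i<1$, then $\varepsilon_i/\gamma<u$, and Lemma A.1 gives
$$\mathbb P(g_i>u)\le\big(2(\varepsilon_i/\gamma)^u\big)^k\le(L\varepsilon_i)^{uk}.$$
So $\mathbb P(g_i>u)\le\min\{1,L\varepsilon_i\}^{uk}$ in all cases. Combine this with (9) and Proposition 6.3. Finally, $L\ge1/\zeta$, and $\zeta^{-1}(e^{-3\eta^2R/2}+2e^{-2R})\le e^{-\eta^2R}$ for large $R$. ∎

### 6.2 Results on GALE

The analysis of MSB allows all the errors of a run to fall in its overlap with the next run. This is very unlikely, since the next subgraph is drawn independently.

**Lemma 6.2 (Alignment).** *Suppose that $m^2/(n\log(nT))$ is large. There is an event $\Omega'$ of probability at least $1-T\nu_0-1/n$ on which the following holds for every spanning tree and traversal. After one common permutation of $[K]$, the aligned labelling of each run $\ell$ agrees with $\sigma$ on $S_\ell\setminus\mathcal E_\ell$.*

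*Proof.* Put $w=m^2/n$. Let $\Omega'$ be the event that for all $\ell\ne\ell'$:

1. $|S_\ell\cap S_{\ell'}|\ge w/2$;
2. $S_\ell\cap S_{\ell'}$ contains at least $\pi_0w/4$ nodes of each community;
3. $|\mathcal E_\ell\cap S_{\ell'}|<\pi_0w/16$.

A hypergeometric variable $Y$ with mean $\mu$ satisfies $\mathbb P(Y<\mu/2)\le e^{-\mu/8}$, and $\mathbb P(Y\ge z)\le2^{-z}$ for $z\ge6\mu$. For a given pair of runs, condition 1 therefore fails with probability at most $e^{-w/8}$. Exposing $S_\ell$ and then $S_{\ell'}$ shows that condition 2 fails with probability at most $K(e^{-\pi_0m/8}+e^{-\pi_0w/16})$.

The set $S_{\ell'}$ is independent of $\mathcal E_\ell$. Given $\mathcal E_\ell$ with $|\mathcal E_\ell|\le\pi_0m/96$, condition 3 thus fails with probability at most $2^{-\pi_0w/16}$. Altogether,
$$1-\mathbb P(\Omega')\le T\nu_0+(2K+2)T^2e^{-\pi_0w/32}\le T\nu_0+1/n.$$

On $\Omega'$ any two runs are joined, so spanning trees exist. Relabel each run by its best permutation. In the confusion matrix of any two runs, conditions 2 and 3 make every diagonal entry larger than $\pi_0w/8$ and every other entry smaller than $\pi_0w/8$. The greedy rule therefore pairs exactly the labels that correspond to the same true community. By induction along the traversal, every run is aligned with the first. ∎

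*Proof of Theorem 4.3.* The hypotheses imply that $m$ is large. Use the signs of Proposition 6.2 with $\gamma=1/2$. If $M_i>0$, then $i\notin\mathcal E_\ell$ in more than half of the runs containing $i$. On $\Omega'$, all these runs give $i$ its correct label, up to the common permutation. Hence
$$\delta^{\sf GALE}\mathbf 1_{\Omega'}\le\frac1n\sum_i\mathbf 1\{M_i\le\beta R\},$$
and Proposition 6.2 gives the result. ∎

*Proof of Corollary 4.3.* We have $T\to\infty$, so $mI\to\infty$. As in the proof of Corollary 4.1, (B) holds, and (A1) holds with $\varepsilon=e^{-(1-o(1))mI/2}$. Since $T\le e^{mI/3}$, we get $T\nu_0\le96T\varepsilon/\pi_0\to0$. Apply Theorem 4.3 with $\eta\to0$ slowly enough, and then Markov's inequality. ∎

## Appendix A. Some auxiliary results

The first lemma is the tail bound of Gavinsky et al. (2015), stated for functions with values in $[0,1]$.

**Lemma A.1.** *Let $f_1,\dots,f_N\in[0,1]$ be functions of a finite family of independent random variables. Suppose that each variable enters at most $\alpha N$ of them. If their average $\bar f$ satisfies $\mathbb E\bar f\le u<t<1$, then*
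$$\mathbb P(\bar f\ge t)\le e^{-\mathrm{kl}(t,u)/\alpha}\le\min\big\{(2u^t)^{1/\alpha},\ e^{-2(t-u)^2/\alpha}\big\}.$$

*Proof.* Put $r=\alpha N$. If $r<1$, the functions are constant and there is nothing to prove. Otherwise we use the inequality of Finner (1992): if each variable enters at most $r$ of the nonnegative functions $G_j$, then $\mathbb E\prod_jG_j\le\prod_j(\mathbb EG_j^r)^{1/r}$.

Take $G_j=e^{\lambda f_j/r}$ with $\lambda>0$. Convexity and the arithmetic–geometric mean inequality give
$$\mathbb Ee^{\lambda\bar f/\alpha}\le\prod_j\big(1+(e^\lambda-1)\mathbb Ef_j\big)^{1/r}\le\big(1+(e^\lambda-1)u\big)^{1/\alpha}.$$
Markov's inequality with the best $\lambda$ gives the first bound. The second follows from $\mathrm{kl}(t,u)\ge t\log(1/u)-\log2$ and Pinsker's inequality. ∎

**Lemma A.2.** *For $r\ge0$ we have $r\log^2r\le(2+\max\{0,\log r\})\,\psi(r)$.*

*Proof.* The function $2\psi(r)-r\log^2r$ vanishes at $r=1$ and has derivative $-\log^2r$. So it is nonnegative on $[0,1]$. For $r=e^z\ge1$,
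$$(2+z)\psi(r)-rz^2=(z-2)e^z+z+2.$$
This function of $z$ and its derivative vanish at $0$, and its second derivative is $ze^z\ge0$. ∎

The last lemma is a row-by-row variant of the $K$-means argument of Lei and Rinaldo (2015).

**Lemma A.3.** *Let $\zeta=\pi_0^2/(128\kappa)$. Suppose that every row of $\tilde C$ outside a set $\mathcal X$ differs from the corresponding row of $C$ in at most $\zeta n$ entries. Then steps 2 and 3 of PACE miscluster at most $|\mathcal X|/\zeta$ nodes.*

*Proof.* We may assume $|\mathcal X|<\zeta n$, so that $\|\tilde C-C\|_F^2\le2\zeta n^2$. The matrix $C$ has $K$ distinct rows $v_1,\dots,v_K$, one for each community. Hence the chosen centres $z_1,\dots,z_K$ have cost at most $2\kappa\zeta n^2$. For $i$ in community $a$,
$$\min_b\|v_a-z_b\|^2\le2\|v_a-\tilde C_{i\star}\|^2+2\min_b\|\tilde C_{i\star}-z_b\|^2.$$
Summing over the community gives $\min_b\|v_a-z_b\|^2\le8\kappa\zeta n/\pi_0=r^2$, where $r=\sqrt{\pi_0n}/4$.

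Distinct rows $v_a$ are at distance at least $\sqrt{2\pi_0n}>5r$. So the centres can be numbered in such a way that $\|v_a-z_a\|\le r$ for all $a$. If $i\notin\mathcal X$ lies in community $a$, its row is within $\sqrt{\zeta n}\le r$ of $v_a$. That row is then within $2r$ of $z_a$ and farther than $3r$ from every other centre. Thus only nodes of $\mathcal X$ can be misclustered. ∎
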